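\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\H}{\mathsf{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Av}{Av}

\title{SDP Achieves Second-Order Minimax Optimality in\\
Phase Synchronization on General and Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
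\maketitle

\begin{abstract}
Unknown phases $z_1^*,\dots,z_n^*$ are to be estimated from measurements
$z_j^*\bar z_k^*+\sigma W_{jk}$ with Gaussian noise on the edges of a graph. Gao
and Zhang showed that the SDP relaxation attains the leading term of the minimax
risk on Erd\H{o}s--R\'enyi graphs with $np\gg\log n+\sigma^2$. We prove that on
every graph the risk of the rounded SDP is at most $1+C\lambda_2^{-2}$ times the
finite-sample minimax risk, once $\lambda_2$, the Laplacian spectral gap divided
by $\sigma^2$, exceeds an absolute constant. The SDP therefore attains the first
two terms of the minimax risk, which we compute. A version of the bound that
tolerates poorly connected vertices removes the condition $np\gg\log n$: on the
giant component, the SDP is second-order minimax whenever $\liminf np>1$ and
$\sigma^2=o(np)$. We also give graphs of diameter five on which consistent
estimation is possible but the SDP matrix is inconsistent.
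\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, one estimates
$z_1^*,\dots,z_n^*\in\C_1=\{x\in\C:|x|=1\}$ from
\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad (j,k)\in E,\ j<k.
\end{equation}
Here $E$ is the edge set of a graph on $n\ge2$ vertices, $\sigma>0$, and the real
and imaginary parts of the $W_{jk}$ are independent $\mathcal N(0,1/2)$
variables. The loss and the minimax risk are
\[
\ell(\wh z,z)=\min_{a\in\C_1}\frac1n\|\wh z-az\|^2,\qquad
\M=\inf_{\wh z\in\C_1^n}\sup_{z\in\C_1^n}\E_z\ell(\wh z,z).
\]
We write $\M_{\rm F}$ for the minimax risk of estimating $zz^\H$ under the loss
$n^{-2}\fnorm{\wh Z-zz^\H}^2$. With $A$ the adjacency matrix and
$Y_{kj}=\bar Y_{jk}$, the semidefinite programming (SDP) relaxation of the
maximum likelihood estimator (MLE) is
\begin{equation}\label{eq:sdp}
\max_Z\ \Tr((A\circ Y)Z)\quad\text{subject to}\quad Z\succeq0,\quad
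Z_{jj}=1\text{ for all }j.
\end{equation}
Let $\wh Z$ be a maximizer and $u$ a leading eigenvector of $\wh Z$. The rounded
estimator is $\wh z_j=u_j/|u_j|$, with any value in $\C_1$ if $u_j=0$. Ties are
broken symmetrically, as explained in Section~\ref{sec:settings}.

Gao and Zhang \cite{gz-sdp} analyzed (\ref{eq:sdp}) on the random graph $G(n,p)$.
Assuming $np/\log n\to\infty$ and $np/\sigma^2\to\infty$, they proved that with
high probability
\begin{equation}\label{eq:gz}
\ell(\wh z,z^*)\vee\frac{\fnorm{\wh Z-z^*z^{*\H}}^2}{2n^2}
\le\Big(1+C\Big(\frac{\log n+\sigma^2}{np}\Big)^{1/4}\Big)\frac{\sigma^2}{2np},
\end{equation}
which agrees to leading order with their lower bound in \cite{gz-exact}. Zhang
\cite{zhang-spec} obtained the same leading term for the spectral method under
the same two conditions. On the complete graph, the SDP coincides with the MLE
when $\sigma^2\le cn/\log n$ \cite{bbs,zb}, and it stays exponentially close to
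the MLE at higher noise \cite{zhang-tight}. For $\sigma^2\asymp n$, its error was
predicted in \cite{jmr}, and the Bayes risk is studied in \cite{ywf}. On a
general graph, the Cram\'er--Rao bound is given by the pseudo-inverse of the
Laplacian \cite{bsab}. The upper bounds for general graphs that we know of, such
as \cite{fkm,mb}, compare a norm of the noise with the spectral gap and do not
reach this benchmark.

We improve (\ref{eq:gz}) in three ways. The graph is arbitrary, the logarithmic
condition disappears, and optimality holds to second order. For an edge $e=(j,k)$
let $b_e=\ee_j-\ee_k$. Define the scaled Laplacian
\[
L=w\sum_{e\in E}b_eb_e^\T,\qquad w=\sigma^{-2},
\]
with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ and pseudo-inverse
$L^+$. For a symmetric matrix $K$, put
\begin{equation}\label{eq:psi}
\Psi(K)=\frac{\Tr K}{2n}+\frac{w}{4n}\sum_{e\in E}(b_e^\T Kb_e)\|Kb_e\|^2
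-\frac1{16n}\sum_{j=1}^nK_{jj}^2 .
\end{equation}

\begin{thm}\label{thm:gap}
There are absolute constants $C_0,C$ such that, for every graph and every
$\sigma>0$ with $\lambda_2\ge C_0$,
\[
\sup_z\E_z\ell(\wh z,z)\le\Big(1+\frac C{\lambda_2^2}\Big)\M,\qquad
\sup_z\E_z\frac{\fnorm{\wh Z-zz^\H}^2}{n^2}\le\Big(1+\frac C{\lambda_2}\Big)\M_{\rm F}.
\]
Moreover, $|\M-\Psi(L^+)|\le C\lambda_2^{-2}\M$.
\end{thm}

In the setting of (\ref{eq:gz}) one has $\lambda_2\sim np/\sigma^2$, so the
relative excess risk of $\wh z$ is $O((\sigma^2/np)^2)$. The comparison is with
$\M$ itself, which is a finer statement than a comparison with its leading term.
On the complete graph, for instance, both $\M$ and the risk of $\wh z$ equal
\[
\frac{n-1}{n}\Big(\frac{\sigma^2}{2n}+\frac{7+1/n}{16}\cdot\frac{\sigma^4}{n^2}\Big)
+O\Big(\frac{\sigma^6}{n^3}\Big).
\]

Sparse random graphs have small spectral gaps because of a few poorly connected
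vertices. Our general bound, Theorem~\ref{thm:main}, allows for such vertices and
has the following consequence.

\begin{thm}\label{thm:er}
Let the graph be $G(n,p)$ with $\liminf np>1$ and $\Lambda=np/\sigma^2\to\infty$.
Consider the estimation problem on the largest component $\mathcal C$, with all
risks conditional on the graph. Then
\[
\frac{\sup_z\E_z\ell(\wh z,z)}{\M}=1+O_{\mathbb P}\Big(\frac{\log^6\Lambda}{\Lambda^2}\Big),
\qquad \M=(1+o_{\mathbb P}(1))\frac{\Tr L^+}{2|\mathcal C|},
\]
and the risk of $\wh Z$ is $(1+o_{\mathbb P}(1))\M_{\rm F}$. If $np\to\infty$,
however slowly, then $\M=(1+o_{\mathbb P}(1))\frac{\sigma^2}{2np}$.
\end{thm}

Relative phases between different components are not identifiable, and there is
no component of linear size when $np\le1$. When the graph is connected,
$\mathcal C$ is the whole vertex set.

The proof does not use the fixed-point iteration of \cite{gz-sdp} or tightness of
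the relaxation. We compare the SDP objective with its value at an explicit
second-order approximation of the MLE. The noise is controlled by a
log-determinant regularization and Gaussian integration by parts. A second
integration by parts, along phase rotations, then compares $\wh z$ with every
competing estimator. Several ideas here have precedents. That a bounded diagonal
protects an SDP from irregular degrees is the insight of \cite{gv,ms}.
Barrier-type regularizers come from spectral sparsification \cite{bss,alo}. The
rotation argument underlies the van Trees and Mermin--Wagner inequalities. In
fixed dimension, second-order efficiency of the MLE is classical \cite{efron};
the point here is uniformity in $n$ and in the graph.

\paragraph{Paper Organization.} Section~\ref{sec:main} states the bounds for a
general graph. Section~\ref{sec:impl} applies them to random graphs and to the
MLE. Section~\ref{sec:fail} gives graphs on which the SDP fails. The proofs are
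in Section~\ref{sec:pf}.

\paragraph{Notation.} The letters $c,C,C_0,\dots$ denote positive constants,
absolute unless stated otherwise. The $\ee_j$ are the coordinate vectors, $\one$
is the all-ones vector, and $\Pi=I-\one\one^\T/n$. The symbol $\circ$ is the
entrywise product, and scalar functions act on vectors entrywise. For Hermitian
matrices, $\ip MX=\Tr(MX)$ and $M[e]=b_e^\T Mb_e$. In a sum over edges $e$, the
endpoints of $e$ are $j<k$. Finally, $\Av=n^{-2}\sum_{j,k=1}^n$ is the average
over all ordered pairs of vertices.

\section{Main Results}\label{sec:main}

\subsection{Problem Settings}\label{sec:settings}

The graph is now fixed and need not be connected. Estimators may be randomized.
For $g\in\C_1^n$ write $g\cdot Y=(g_jY_{jk}\bar g_k)$. A matrix estimator $T$ is
\emph{equivariant} if, for all $g$ and $Y$, $T(g\cdot Y)$ has the same law as
$g\cdot T(Y)$. A vector estimator $\check z$ is equivariant if
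$\check z\check z^\H$ is. Any estimator can be made equivariant: draw $g$
uniformly, apply the estimator to $g\cdot Y$, and undo the rotation. The new risk
is constant in $z$ and equals the average of the old risk. Hence $\M$ and
$\M_{\rm F}$ are infima of the risk at $z=\one$ over equivariant estimators. This
is the usual Hunt--Stein reduction.

Applied to $(\wh Z,\wh z)$, this device only affects how ties are broken. We
assume that it has been applied, so that $\wh Z$ and $\wh z$ are equivariant.
From now on we take $z^*=\one$ without loss of generality.

Our benchmark is
\[
\rho=\frac1n\sum_{l=2}^n\frac1{1+\lambda_l}.
\]

\begin{thm}\label{thm:lower}
For every graph and every $\sigma>0$, $\M_{\rm F}\ge\rho$ and $\M\ge\rho/2$.
\end{thm}

To measure how far the graph is from having spectral gap $\lambda>0$, define
\begin{equation}\label{eq:beta}
\beta(\lambda)=\frac1n\max\big\{\ip{\Pi-L/\lambda}{X}:\ X\succeq0,\ X_{jj}\le1
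\text{ for all }j\big\}.
\end{equation}
This is the additive error in a weak Poincar\'e inequality for bounded
vector-valued functions. It is nonnegative, and it vanishes for
$\lambda\le\lambda_2$. All remainders below are expressed through
\[
\eps=\frac{\rho}{\lambda^2}+\beta(\lambda).
\]
The level $\lambda$ enters only the analysis, and we are free to choose it.

\subsection{An Expansion Lemma}

Let $v_1=\one/\sqrt n,v_2,\dots,v_n$ be orthonormal eigenvectors of $L$, and set
\[
K=\sum_{l:\,\lambda_l\ge\lambda/2}\lambda_l^{-1}v_lv_l^\T .
\]
Let $B$ be the matrix with rows $\sqrt w\,b_e^\T$, so that $L=B^\T B$. Write the
noise as $W=\xi+i\eta$ with $\xi,\eta\in\R^E$, and define
\begin{equation}\label{eq:theta}
\theta=KB^\T\eta,\qquad\phi_e=b_e^\T\theta,\qquad
\theta'=-KB^\T(\xi\circ\phi),\qquad x=\exp(i(\theta+\theta')).
\end{equation}
When $K=L^+$, the vectors $\theta$ and $\theta'$ are the first two terms in the
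formal solution of the likelihood equations. For $Z$ feasible in (\ref{eq:sdp})
and $z\in\C_1^n$, put
\[
F(Z)=w\Tr((A\circ Y)Z),\qquad Z^z=\diag(z)^\H Z\diag(z),\qquad
D(Z,z)=1-\frac{z^\H Zz}{n^2}=\frac{\ip\Pi{Z^z}}n .
\]

\begin{lemma}\label{lem:key}
Let $\lambda\ge C_0$. There is a random variable $\Xi\ge0$ with
$\E\Xi\le Cn\lambda\eps$ such that every feasible $Z$ satisfies
\[
F(Z)\le F(xx^\H)-c\ip{L+\lambda\Pi}{Z^x}+\Xi .
\]
\end{lemma}

Since $F(\wh Z)\ge F(xx^\H)$, the lemma gives
\begin{equation}\label{eq:close}
\E D(\wh Z,x)\le C\eps .
\end{equation}

\subsection{Second-Order Optimality of SDP}

The triangle inequality and (\ref{eq:close}) would determine the risk only up to
an error $\sqrt{\rho\eps}+\eps$. Equivariance reduces this error to $\eps$.

\begin{thm}\label{thm:main}
For every graph, every $\sigma>0$ and every $\lambda\ge C_0$,
\begin{align}
\E\ell(\wh z,z^*)&\le\M+C\eps,\label{eq:main1}\\
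|\E\ell(\wh z,z^*)-\Psi(K)|&\le C\eps,\label{eq:main2}\\
2\E\ell(\wh z,z^*)\vee\E\frac{\fnorm{\wh Z-z^*z^{*\H}}^2}{n^2}
&\le\Big(1+\frac C\lambda\Big)\rho+C\beta(\lambda).\label{eq:main3}
\end{align}
\end{thm}

For $\lambda=\lambda_2$ we have $K=L^+$ and $\eps=\rho/\lambda_2^2$. Thus
Theorems~\ref{thm:lower} and~\ref{thm:main} imply Theorem~\ref{thm:gap}. There is
also a bound with exponentially small failure probability.

\begin{thm}\label{thm:tail}
Let $\lambda\ge C_0$ and $t\ge1$. With probability at least $1-\exp(-t)$, every
maximizer $\wh Z$ and its rounding $\wh z$ satisfy
\[
\sqrt{\ell(\wh z,z^*)}\vee\frac{\fnorm{\wh Z-z^*z^{*\H}}}{\sqrt2\,n}
\le\sqrt{\frac\rho2}+C\sqrt{\frac\rho\lambda+\beta(\lambda)+\frac t{n\lambda}} .
\]
\end{thm}

We do not claim that the exponent $2$ in Theorem~\ref{thm:gap} is optimal, and we
have not optimized $C_0$. For the matrix loss we claim first-order optimality
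only.

\section{Implications on Random Graphs and MLE}\label{sec:impl}

Suppose first that the graph is $G(n,p)$ with $np/\log n\to\infty$. The degree
and operator norm bounds in \cite[Lemma 5.1]{gz-sdp} give
$\lambda_2\ge(1-o(1))np/\sigma^2$ with probability at least $1-n^{-10}$. Since
$\rho\le1/\lambda_2$, Theorem~\ref{thm:tail} with $\lambda=\lambda_2$ and
$t=\sqrt n$ recovers Theorem 1.1 of \cite{gz-sdp}. The failure probability
improves from $n^{-8}+\exp(-(np/\sigma^2)^{1/4})$ to $n^{-10}+\exp(-\sqrt n)$.
Adding edges cannot decrease $\lambda_2$. So the SDP remains second-order
minimax, for the enlarged graph, if an adversary adds edges before the noise is
drawn.

For sparser graphs we use the next lemma, in which $\beta$ refers to the largest
component $\mathcal C$ and $\Lambda=np/\sigma^2$.

\begin{lemma}\label{lem:er}
Suppose $np\to d_\infty\in(1,\infty]$. There are constants $c,C,C_1$ depending on
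$d_\infty$, and events $\mathcal A_n\subset\{|\mathcal C|\ge cn\}$ with
$\mathbb P(\mathcal A_n)\to1$, such that for large $n$ and all real $m\ge4$,
\[
\E\Big[\mathbb I\{\mathcal A_n\}\,\beta\Big(\frac{\Lambda}{C_1m^3}\Big)\Big]
\le C\exp(-cm).
\]
\end{lemma}

Theorem~\ref{thm:er} follows by taking $m$ of order $\log\Lambda$.

The proofs use three properties of $\wh Z$: it is feasible, it is equivariant,
and $F(\wh Z)\ge F(xx^\H)$. These hold for a global maximizer of (\ref{eq:sdp})
under any constraint ${\rm rank}(Z)\le r$ with $r\ge1$. Hence
Theorems~\ref{thm:gap}, \ref{thm:er}, \ref{thm:main} and~\ref{thm:tail} also hold
for the MLE and for global maximizers of the Burer--Monteiro problem of any rank.

\section{Graphs on Which SDP Fails}\label{sec:fail}

Since the leading term of the risk is an average of effective resistances, one
might hope to replace the spectral gap by a bound on effective resistances. For
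the matrix estimator this is impossible. Take two cliques with $N$ vertices each,
one containing vertex $1$ and the other vertex $2$. Join $1$ to $2$ by
$\lfloor\sqrt N\rfloor$ paths of length three, each with two new interior
vertices.

\begin{thm}\label{thm:fail}
Fix any $\sigma>0$ and let $N\to\infty$. Then $\M_{\rm F}\to0$. However, there is
$c_\sigma>0$ such that, with probability tending to one, every maximizer of
(\ref{eq:sdp}) has $n^{-2}\fnorm{\wh Z-z^*z^{*\H}}^2\ge c_\sigma$.
\end{thm}

These graphs have diameter five, so every effective resistance
$(\ee_j-\ee_k)^\T L^+(\ee_j-\ee_k)$ is at most $5\sigma^2$. If $\sigma\to0$
slowly enough, the largest resistance tends to zero while the ratio of the risk
of $\wh Z$ to $\M_{\rm F}$ tends to infinity. The theorem makes no claim about
$\wh z$.

\section{Proofs}\label{sec:pf}

Section~\ref{sec:aux} contains the tools, and Section~\ref{sec:pf-key} proves
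Lemma~\ref{lem:key}. The last three subsections treat general graphs, random
graphs and the counterexample.

\subsection{Some Auxiliary Lemmas}\label{sec:aux}

Let $\lambda\ge C_0$, with $C_0$ large. Set $G=(L+\lambda I)^{-1}$ and
$\tau=\Tr G$, and introduce the dual norms $\|f\|_G^2=f^\H Gf$ and
$\|f\|_*^2=f^\H G^{-1}f$. The spectral decomposition of $L$ gives
\begin{equation}\label{eq:basic}
\begin{gathered}
KLK=K,\qquad K\preceq3G,\qquad K\preceq\tfrac2\lambda I,\qquad
G\preceq\tfrac1\lambda I,\\
\Tr K\le(1+\tfrac2\lambda)n\rho,\qquad\|B^\T q\|_G\le\|q\|\quad(q\in\C^E).
\end{gathered}
\end{equation}
Taking $X$ in (\ref{eq:beta}) to be a spectral projection of $L$ gives
\begin{equation}\label{eq:count}
|\{l\ge2:\lambda_l<\lambda/2\}|\le2n\beta(\lambda)\qquad\text{for every }\lambda>0.
\end{equation}

The first inequality of the next lemma is a variant of Foster's theorem on
effective resistances.

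\begin{lemma}\label{lem:foster}
For $f\in[0,\infty)^n$, we have $w\sum_eG[e](f_j\wedge f_k)\le\sum_jf_j$. Also,
$w\sum_eG[e]^2\le2\tau$.
\end{lemma}
\begin{proof}
For a vertex set $S$, the matrix $L_S=w\sum_{e\subset S}b_eb_e^\T$ has rank at
most $|S|$ and satisfies $L_S\preceq G^{-1}$. Hence
$w\sum_{e\subset S}G[e]=\Tr(GL_S)\le|S|$. Integrate this over the level sets
$S=\{f>t\}$. Next, $G[e]=(G_{jj}-G_{jk})+(G_{kk}-G_{jk})$, so
\[
w\sum_eG[e]^2\le2\sum_j w\sum_{k\sim j}(G_{jj}-G_{jk})^2
\le2\sum_j(GLG)_{jj}\le2\tau.\qedhere
\]
\end{proof}

We record the moments of (\ref{eq:theta}). The matrix $P=BKB^\T$ is an orthogonal
projection, and $\theta\sim\mathcal N(0,K/2)$ is independent of $\xi$. The vector
$\xi\circ\phi$ has covariance $\diag(K[e]/4)$, and $K[e]\le4/\lambda$. Thus, for
$b\in\R^n$,
\begin{equation}\label{eq:mom}
\E(b^\T\theta')^2=\frac w4\sum_e(b_e^\T Kb)^2K[e]\le\frac{b^\T Kb}\lambda,\qquad
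\E\,\theta'^\T L\theta'=\frac w4\sum_eK[e]^2\le C\tau .
\end{equation}
The coordinates of $\theta$ and $\theta'$ are polynomials of degree at most two
in Gaussian variables. By hypercontractivity, the $L^q$ norm of such a polynomial
is at most $q-1$ times its $L^2$ norm, for $q\ge2$. We use this fact and
H\"older's inequality without further comment.

For an edge $e$, let $J_e=i(\ee_j\ee_k^\T-\ee_k\ee_j^\T)$. For either endpoint
$l$ of $e$,
\begin{equation}\label{eq:J}
J_e=i(b_e\ee_l^\T-\ee_lb_e^\T).
\end{equation}
Let $(H_m)$ list the $2|E|$ Hermitian matrices $-\sqrt{w/2}\,b_eb_e^\T$ and
$\sqrt{w/2}\,J_e$. Let $\gamma=(\gamma_m)$ be a standard real Gaussian vector,
and put $\Gamma=\sum_m\gamma_mH_m$. Define
$\mathcal U=\{U\succeq0:U_{jj}\le4\text{ for all }j\}$.

\begin{lemma}\label{lem:var}
For $f\in\C^n$ and $U\in\mathcal U$,
\[
\sum_m\|H_mf\|_G^2\le\frac2\lambda\|f\|_*^2,\qquad
\sum_m\Tr(GH_mGH_m)\le3\tau,\qquad
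\sum_m\Tr(UH_mUH_m)\le16\ip LU .
\]
\end{lemma}
\begin{proof}
We have $\|b_eb_e^\T f\|_G^2\le\frac2\lambda|b_e^\T f|^2$. By (\ref{eq:J}),
\[
\|J_ef\|_G^2\le2G[e](|f_j|^2\wedge|f_k|^2)+\tfrac2\lambda|b_e^\T f|^2.
\]
By Lemma~\ref{lem:foster}, the first sum is at most
$\frac2\lambda f^\H Lf+\|f\|^2\le\frac2\lambda\|f\|_*^2$. For $M\succeq0$,
(\ref{eq:J}) gives $\fnorm{M^{1/2}J_eM^{1/2}}^2\le4M[e](M_{jj}\wedge M_{kk})$.
Therefore
\[
\sum_m\Tr(MH_mMH_m)\le\frac w2\sum_e\big(M[e]^2+4M[e](M_{jj}\wedge M_{kk})\big).
\]
For $M=G$ apply Lemma~\ref{lem:foster}. For $M=U$ use $U_{jj}\le4$ and
$U[e]\le16$.
\end{proof}

The next lemma replaces operator norm bounds on the noise. It is the reason no
logarithm appears.

\begin{lemma}\label{lem:logdet}
$\displaystyle\E\max_{U\in\mathcal U}\Big(\ip\Gamma U-\frac1{40}\ip{G^{-1}}U\Big)
\le\frac{C\tau}\lambda$.
\end{lemma}
\begin{proof}
Put $\alpha=1/160$, $s_1=16/\alpha^2$ and $s_0=8s_1/(\alpha^2\lambda)$. Since
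$C_0$ is large, $s_0\le s_1$. Change variables to $S=G^{-1/2}UG^{-1/2}$ and
$\wt H_m=G^{1/2}H_mG^{1/2}$. Lemma~\ref{lem:var} becomes
\begin{equation}\label{eq:white}
\sum_m\wt H_m^2\preceq\frac2\lambda I,\qquad\sum_m\Tr\wt H_m^2\le3\tau,\qquad
\sum_m\Tr(S\wt H_mS\wt H_m)\le16\Tr S .
\end{equation}
The regularizer $\psi(S)=\alpha\sum_{r=0}^1s_r\log\det(I+S/s_r)$ satisfies
$0\le\psi(S)\le2\alpha\Tr S$. Let $\wh S$ maximize
\[
\sum_m\gamma_m\ip{\wt H_m}S-4\alpha\Tr S+\psi(S)
\]
over the compact convex set $G^{-1/2}\mathcal UG^{-1/2}$. On this set $\psi$ is
smooth and strongly concave, so $\wh S$ is a Lipschitz function of $\gamma$. By
the bounds on $\psi$ and Gaussian integration by parts, the expectation in the
lemma is at most
\begin{equation}\label{eq:ibp}
\E\Big[\sum_m\gamma_m\ip{\wt H_m}{\wh S}-2\alpha\Tr\wh S\Big]
=\E\Big[\sum_m\ip{\wt H_m}{\partial_m\wh S}-2\alpha\Tr\wh S\Big].
\end{equation}

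Let $\wh S_t$ be the maximizer after $t$ is added to $\gamma_m$. Adding the two
first-order optimality conditions gives
\[
t\ip{\wt H_m}{\wh S_t-\wh S}\ge
-\ip{\nabla\psi(\wh S_t)-\nabla\psi(\wh S)}{\wh S_t-\wh S}.
\]
Divide by $t^2$ and let $t\to0$. In an eigenbasis of $\wh S$, with eigenvalues
$p_\mu\ge0$, we obtain for almost every $\gamma$
\[
\ip{\wt H_m}{\partial_m\wh S}\ge\sum_{\mu,\nu}\kappa_{\mu\nu}
|(\partial_m\wh S)_{\mu\nu}|^2,\qquad
\kappa_{\mu\nu}=\sum_{r=0}^1\frac{\alpha s_r}{(s_r+p_\mu)(s_r+p_\nu)} .
\]
By Cauchy--Schwarz, this implies
$\ip{\wt H_m}{\partial_m\wh S}\le\sum_{\mu,\nu}|(\wt H_m)_{\mu\nu}|^2/\kappa_{\mu\nu}$.
Keep only the term $r=0$ of $\kappa_{\mu\nu}$ if $p_\mu+p_\nu\le s_0$, and only
the term $r=1$ otherwise. This yields
\[
\frac\alpha{\kappa_{\mu\nu}}\le3s_0+\frac{2s_1}{s_0}(p_\mu+p_\nu)+\frac{p_\mu p_\nu}{s_1}.
\]
Now (\ref{eq:white}) gives
\[
\alpha\sum_m\ip{\wt H_m}{\partial_m\wh S}
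\le9s_0\tau+\Big(\frac{8s_1}{s_0\lambda}+\frac{16}{s_1}\Big)\Tr\wh S
=9s_0\tau+2\alpha^2\Tr\wh S .
\]
So (\ref{eq:ibp}) is at most $9s_0\tau/\alpha=C\tau/\lambda$.
\end{proof}

\begin{lemma}\label{lem:prod}
If $f=f(\gamma)\in\C^n$ is smooth and bounded with bounded derivatives, then
\[
\E\|\Gamma f\|_G^2\le\frac8\lambda\Big(\E\|f\|_*^2+\sum_m\E\|\partial_mf\|_*^2\Big).
\]
\end{lemma}
\begin{proof}
Let $q_m=H_mf$. Two integrations by parts and Cauchy--Schwarz give the standard
bound
\[
\E\Big\|\sum_m(\gamma_mq_m-\partial_mq_m)\Big\|_G^2
\le\sum_m\E\|q_m\|_G^2+\sum_{m,m'}\E\|\partial_{m'}q_m\|_G^2 .
\]
By Lemma~\ref{lem:var}, the right side is at most
$\frac2\lambda(\E\|f\|_*^2+\sum_m\E\|\partial_mf\|_*^2)$. By duality and the same
lemma,
\[
\Big\|\sum_m\partial_mq_m\Big\|_G^2
=\max_{\|v\|_*\le1}\Big|\sum_m(H_mv)^\H\partial_mf\Big|^2
\le\frac2\lambda\sum_m\|\partial_mf\|_*^2 .
\]
The two vectors just bounded add up to $\Gamma f$.
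\end{proof}

\begin{lemma}\label{lem:ward}
Let $T$ be the $(j,k)$ entry of a bounded equivariant matrix estimator, and let
$b=\ee_j-\ee_k$. For every $v\in\R^n$ and every polynomial $f(\xi,\eta)$,
\[
\E\big[T\big(2(\eta^\T Bv)f-i(b^\T v)f-\mathcal D_vf\big)\big]=0,\quad\text{where}\quad
\mathcal D_v=\sum_e(b_e^\T v)\big((\sqrt w+\xi_e)\partial_{\eta_e}-\eta_e\partial_{\xi_e}\big).
\]
\end{lemma}
\begin{proof}
Replace $T$ by $\E[T\mid Y]$. The map $Y\mapsto\exp(itv)\cdot Y$ rotates each
$\sqrt wY_e=\sqrt w+W_e$ by the angle $tb_e^\T v$. It preserves Lebesgue measure,
has generator $\mathcal D_v$, and multiplies $T$ by $\exp(itb^\T v)$. Make this
change of variables in $\int Tf\exp(-\|W\|^2)$ and differentiate at $t=0$, using
$\mathcal D_v\|W\|^2=2\eta^\T Bv$. No derivative of $T$ is needed.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $Z$ be feasible and $z,z'\in\C_1^n$.
\begin{enumerate}
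\item $n^{-2}\fnorm{Z-zz^\H}^2\le2D(Z,z)$, with equality if $Z$ has rank one.
\item With $\ell=\ell(z',z)$ and $D=D(z'z'^\H,z)$, we have $D=\ell-\ell^2/4$ and
$D\le\ell\le2D$.
\item If $z'$ is a rounding of $Z$, then $\ell(z',z)\le16D(Z,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from $\fnorm Z\le\Tr Z=n$ and
$\ell=2-2|z^\H z'|/n$, as in \cite[Lemma 5.6]{gz-sdp}. For the third, let $u$ be
the unit leading eigenvector and $s=|u^\H z|^2/n$. The two largest eigenvalues of
$Z$ are at most $n$ and $n/2$. Hence $1-D(Z,z)\le s+(1-s)/2$. For a suitable
$a\in\C_1$, it follows that $\|\sqrt nu-az\|^2/n=2(1-\sqrt s)\le4D(Z,z)$. Since
$z'_j$ is a point of $\C_1$ nearest to $\sqrt nu_j$, we have
$|z_j'-az_j|\le2|\sqrt nu_j-az_j|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pf-key}

If $\lambda<\lambda_2$, raising $\lambda$ to $\lambda_2$ leaves $x$ unchanged and
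strengthens the claim. So assume $\lambda\ge\lambda_2$. Then
$1/\lambda\le2/(\lambda_2+\lambda)$, and hence $\tau\le3n\rho$. Writing
$\beta=\beta(\lambda)$, it suffices to obtain
$\E\Xi\le C(\tau/\lambda+n\lambda\beta)$.

\paragraph{Step 1: Removing the first-order term.} For $q\in\C^E$ define
\[
\mathcal H(q)=\sqrt w\sum_e\big(-\re(q_e)b_eb_e^\T+\im(q_e)J_e\big).
\]
Then $\mathcal H(q)\one=iB^\T\im q$, and
$\ip{\mathcal H(q)}X=2\sqrt w\sum_e\re(\bar q_e(X_{jk}-1))$ for feasible $X$.

Let $W'=\xi+i(I-P)\eta$. Since $B\theta=P\eta$, we have
$wY_e=w(1+i\phi_e)+\sqrt wW'_e$. The derivative of $(1+it)\exp(-it)$ is
$t\exp(-it)$, so
\[
(1+i\phi_e)\exp(-i\phi_e)=1+\phi_e^2/2+h_e,\qquad|h_e|\le|\phi_e|^3/3 .
\]
Set
\[
X=Z^{\exp(i\theta)},\quad y=\exp(i\theta'),\quad
N=\mathcal H(W'\circ\exp(-i\phi)),\quad L'=\frac w2\sum_e\phi_e^2b_eb_e^\T .
\]
Note that $X^y=Z^x$. From $F(Z)=2w\sum_e\re(\bar Y_eZ_{jk})$ we get
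\begin{equation}\label{eq:diff}
F(Z)-F(xx^\H)=\ip{N-L-L'}{X-yy^\H}+2w\sum_e\re\big(\bar h_e(X_{jk}-y_j\bar y_k)\big).
\end{equation}
Because $|Z^x_{jk}|\le1$,
\begin{equation}\label{eq:edge}
w\sum_e|X_{jk}-y_j\bar y_k|^2=w\sum_e|Z^x_{jk}-1|^2\le\ip L{Z^x}.
\end{equation}

\paragraph{Step 2: Error decomposition.} Write $X=VV^\H$, where $V$ has unit rows.
Choose a unit vector $a$ with $y^\H Va=\|V^\H y\|$. Put $u=V-ya^\H$, $U=uu^\H$ and
$v=ua$. Then $U\in\mathcal U$, $vv^\H\preceq U$, and
\begin{equation}\label{eq:U}
X-yy^\H=U+vy^\H+yv^\H,\qquad
\Tr U=2n\big(1-\sqrt{1-D(Z,x)}\big)\le2\ip\Pi{Z^x}.
\end{equation}
Let $Q=\ip{G^{-1}}U$ and $\phi'_e=b_e^\T\theta'$. Define four nonnegative
variables, none of which depends on $Z$:
\begin{align*}
\Xi_0&=w\sum_e\phi_e'^4/G[e],&
\Xi_1&=w\sum_e|h_e|^2,\\
\Xi_2&=\max_{U'\in\mathcal U}\big(\ip N{U'}-\tfrac1{40}\ip{G^{-1}}{U'}\big),&
\Xi_3&=\|(N-L-L')y\|_G^2 .
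\end{align*}
Since $L'\succeq0$ and $\|v\|_*^2\le Q$, (\ref{eq:diff})--(\ref{eq:U}) give
\begin{equation}\label{eq:dec}
F(Z)-F(xx^\H)\le-\ip LU+\frac Q{40}+\Xi_2+2\sqrt{\Xi_3Q}+2\sqrt{\Xi_1\ip L{Z^x}} .
\end{equation}

We next compare the quadratic forms in (\ref{eq:dec}). The matrix $Z^x$ is the
Gram matrix of the rows $a^\H+\bar y_ju_j$, and
\[
\|\bar y_ju_j-\bar y_ku_k\|^2\le2\|u_j-u_k\|^2+2\phi_e'^2(U_{jj}\wedge U_{kk}).
\]
Use $\phi_e'^2\le G[e]+\phi_e'^4/(4G[e])$, Lemma~\ref{lem:foster} and
$U_{jj}\le4$ to get
\begin{equation}\label{eq:LZ}
\ip L{Z^x}\le2\ip LU+2\Tr U+2\Xi_0\le2Q+2\Xi_0 .
\end{equation}
By (\ref{eq:beta}), $\lambda\ip\Pi{Z^x}\le\ip L{Z^x}+n\lambda\beta$. Together with
(\ref{eq:U}) and (\ref{eq:LZ}), this gives
$(\lambda-4)\Tr U\le4\ip LU+4\Xi_0+2n\lambda\beta$. As $\lambda\ge8$, we conclude
that
\begin{equation}\label{eq:coer}
\ip LU\ge\frac Q9-\Xi_0-n\lambda\beta,\qquad
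\ip{L+\lambda\Pi}{Z^x}\le4Q+4\Xi_0+n\lambda\beta .
\end{equation}

\paragraph{Step 3: Bounds on the error terms.} By (\ref{eq:basic}) and
(\ref{eq:mom}), $\E\phi_e'^4\le C(G[e]/\lambda)\E\phi_e'^2$ and
$w\sum_e\E\phi_e'^2\le C\tau$. Hence $\E\Xi_0\le C\tau/\lambda$. By
Lemma~\ref{lem:foster}, $\E\Xi_1\le Cw\sum_eG[e]^3\le C\tau/\lambda$.

Let $\eta''$ be an independent copy of $\eta$, and put $W''=W'+iP\eta''$. Since
$\theta$ is a function of $P\eta$, the vector $W''$ is independent of $\theta$.
It has the law of $W$, its real part is $\xi$, and $\E[W''\mid W]=W'$. Given
$\theta$, the vector $W''\circ\exp(-i\phi)$ also has the law of $W$. So
conditionally on $\theta$ we may identify
\[
\Gamma=\mathcal H(W''\circ\exp(-i\phi)),\qquad\text{and then}\quad
N=\E[\Gamma\mid W].
\]
Jensen's inequality and Lemma~\ref{lem:logdet} give $\E\Xi_2\le C\tau/\lambda$.

For $\Xi_3$, use $N\one=iB^\T\im(W'\circ\exp(-i\phi))$ and
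$L\theta'=-B^\T P(\xi\circ\phi)$ to write $(N-L-L')y=r_1+\dots+r_5$, where
\begin{gather*}
r_1=iB^\T(I-P)(\eta-\xi\circ\phi),\qquad
r_2=iB^\T\im\big(W'\circ(\exp(-i\phi)-1+i\phi)\big),\\
r_3=-L(y-\one-i\theta'),\qquad r_4=-L'y,\qquad r_5=N(y-\one).
\end{gather*}
The centered vector $\eta-\xi\circ\phi$ has covariance at most $I$. By
(\ref{eq:count}),
\[
\E\|r_1\|_G^2\le\Tr(G(L-LKL))\le2n\beta .
\]
By Jensen's inequality we may replace $W'$ by $W''$ in $r_2$, which gives
\[
\E\|r_2\|_G^2\le w\sum_eG[e]\,\E\phi_e^4\le Cw\sum_eG[e]^3\le C\tau/\lambda .
\]
The derivative of $\exp(it)-1-it$ has modulus at most $|t|$. Also, $\theta_j'$
and $\phi_e^2$ have $L^2$ norms at most $C/\lambda$. By the last inequality in
(\ref{eq:basic}),
\[
\E\|r_3\|_G^2+\E\|r_4\|_G^2
\le w\sum_e\E\big[\phi_e'^2(\theta_j'^2+\theta_k'^2+\phi_e^4)\big]\le C\tau/\lambda^2 .
\]

Finally, $\E\|r_5\|_G^2\le\E\|\Gamma(y-\one)\|_G^2$ by Jensen's inequality. Given
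$\theta$, the vector $\xi$ is linear in $\gamma$. So $\theta'=\sum_m\gamma_mt_m$
for real vectors $t_m$ with $\sum_mt_mt_m^\T=\E[\theta'\theta'^\T\mid\theta]$. We
apply Lemma~\ref{lem:prod}, conditionally on $\theta$, to $f=y-\one$. Here
$\partial_mf=iy\circ t_m$, and
\[
\|f\|_*^2\le\|\theta'\|_*^2,\qquad
\sum_m\|y\circ t_m\|_*^2\le2\E\big[\|\theta'\|_*^2\mid\theta\big]
+2w\sum_e\phi_e'^2\,\E[\theta_j'^2\mid\theta].
\]
Since $\theta'$ lies in the range of $K$, $\|\theta'\|_*^2\le3\theta'^\T L\theta'$.
By (\ref{eq:mom}), both right sides have expectation at most $C\tau$. Thus
$\E\|r_5\|_G^2\le C\tau/\lambda$, and altogether
$\E\Xi_3\le C(\tau/\lambda+n\beta)$.

\paragraph{Step 4: Conclusion.} By (\ref{eq:LZ}), the last two terms of
(\ref{eq:dec}) sum to at most $2Q/40+C(\Xi_0+\Xi_1+\Xi_3)$. Since
$1/9-3/40>1/30$, the first part of (\ref{eq:coer}) gives
\[
F(Z)-F(xx^\H)\le-Q/30+C(\Xi_0+\Xi_1+\Xi_2+\Xi_3+n\lambda\beta).
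\]
The second part of (\ref{eq:coer}) and Step 3 complete the proof. \qed

\subsection{Proofs of Theorems \ref{thm:lower}, \ref{thm:main} and \ref{thm:tail}}

In this subsection $(j,k)$ is any pair of vertices and $b=\ee_j-\ee_k$. Note that
$\Av bb^\T=2\Pi/n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to consider equivariant estimators with entries $T$ in the unit disc.
Lemma~\ref{lem:ward} with $f=1$ gives
$\E[(T-1)(2\eta^\T Bv-ib^\T v)]=ib^\T v$. By Cauchy--Schwarz,
\[
(b^\T v)^2\le\E|T-1|^2\,\big(2v^\T Lv+(b^\T v)^2\big)\le2\,\E|T-1|^2\;v^\T(L+I)v .
\]
Choosing $v=(L+I)^{-1}b$ gives $\E|T-1|^2\ge\frac12b^\T(L+I)^{-1}b$. Averaging
over pairs yields $\M_{\rm F}\ge\rho$. By Lemma~\ref{lem:loss},
$\M\ge\M_{\rm F}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each pair, put
\[
\varphi=b^\T\theta,\quad\varphi'=b^\T\theta',\quad R=b^\T Kb,\quad
\kappa_e=b_e^\T Kb,\quad S=w\sum_e\kappa_e^2K[e].
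\]
Each of $R$, $|\kappa_e|$ and $K[e]$ is at most $4/\lambda$. Moreover,
$w\sum_e\kappa_e^2=R$, $S\le4R/\lambda$, and $\Av R=2\Tr K/n\le C\rho$. Hence any
term that is $O(R/\lambda^2)$ averages to $O(\eps)$.

\emph{A polynomial approximation.} Let $T^\circ=1+i\varphi+i\varphi'-\varphi^2/2$.
Taylor's formula and (\ref{eq:mom}) give
$\E|x_j\bar x_k-T^\circ|^2\le CR/\lambda^2$. Let $T$ be the $(j,k)$ entry of
either $\wh Z$ or $\wh z\wh z^\H$. By (\ref{eq:close}), Lemma~\ref{lem:loss} and
the inequality $1-|T|^2\le2(1-\re(T\bar x_jx_k))$,
\begin{equation}\label{eq:approx}
\Av\E|T-T^\circ|^2\le C\eps,\qquad\Av\E(1-|T|^2)\le C\eps .
\end{equation}

Write $f\equiv f'$ if $\E[T'f]=\E[T'f']$ whenever $T'$ is the $(j,k)$ entry of a
bounded equivariant estimator. Apply Lemma~\ref{lem:ward} with $(v,f)$ equal to
$(Kb,1)$, $(Kb,\varphi)$ and $(Kb_e,\xi_e)$. With
$\zeta_1=\sqrt w\sum_e\kappa_e^2\xi_e$, this gives
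\[
2\varphi\equiv iR,\qquad2\varphi^2\equiv iR\varphi+R+\zeta_1,\qquad
2\phi_e\xi_e\equiv i\kappa_e\xi_e-K[e]\eta_e .
\]
Since $\varphi'=-\sqrt w\sum_e\kappa_e\phi_e\xi_e$, the last relation gives
$2\varphi'\equiv-i\zeta_1+\zeta_2$, where $\zeta_2=\sqrt w\sum_e\kappa_eK[e]\eta_e$.
Therefore
\begin{equation}\label{eq:ward}
\overline{T^\circ}\equiv\omega-\zeta,\qquad
\omega=1+\frac R4+\frac{R^2}8\in[1,2],\qquad
\zeta=\frac34\zeta_1+\frac i2\zeta_2,\qquad\E|\zeta|^2\le\frac{CR}{\lambda^2}.
\end{equation}

Below, $\ell=\ell(\wh z,\one)$ and $D=D(\wh z\wh z^\H,\one)$. The square root of
the loss satisfies the triangle inequality, so
$\ell\le2\ell(\wh z,x)+2\|\theta+\theta'\|^2/n$. Since $\ell(\wh z,x)\le2$ and
$\E\ell(\wh z,x)\le C\eps$,
\begin{equation}\label{eq:third}
\E\ell^3\le C\eps+\frac Cn\sum_jK_{jj}^3\le C\eps .
\end{equation}

\emph{Proof of (\ref{eq:main1}).} Let $\check z$ be any equivariant estimator,
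with corresponding quantities $\check\ell$ and $\check D$. Let $T$ and $T+\Delta$
be the $(j,k)$ entries of $\wh z\wh z^\H$ and $\check z\check z^\H$. Both have
modulus one, so $|\Delta|^2=-2\re(\Delta\bar T)$. Put
$\chi=\overline{T-T^\circ}-\zeta$. By (\ref{eq:ward}),
$\E[\Delta\bar T]=\omega\E\Delta+\E[\Delta\chi]$. Hence
\[
-2\omega\re\E\Delta=\E|\Delta|^2+2\re\E[\Delta\chi]\ge\tfrac12\E|\Delta|^2-2\E|\chi|^2 .
\]
Let $s^2=\Av|\Delta|^2$. Dividing by $2\omega$ and averaging over pairs gives
\[
\E\check D-\E D\ge\tfrac18\E s^2-C\eps .
\]
By Lemma~\ref{lem:loss}, $\ell(\check z,\wh z)\le s^2$, so
$\check\ell^{1/2}\ge\ell^{1/2}-s$. Convexity of $t\mapsto t^4$ then gives
\[
\tfrac14(\check\ell^2-\ell^2)\ge-\ell^{3/2}s\ge-\tfrac18s^2-2\ell^3 .
\]
Since $\ell=D+\ell^2/4$, and likewise for $\check\ell$, these two bounds and
(\ref{eq:third}) yield $\E\check\ell\ge\E\ell-C\eps$. Take the infimum over
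$\check z$.

\emph{Proof of (\ref{eq:main2}) and (\ref{eq:main3}).} Let $T$ be either entry in
(\ref{eq:approx}). We use the identities
\begin{align*}
|T-1|^2&=|T-T^\circ|^2+2\re\big((T-1)\overline{(T^\circ-1)}\big)-|T^\circ-1|^2,\\
2\re T&=2-|T-1|^2-(1-|T|^2).
\end{align*}
By (\ref{eq:ward}), $\E[(T-1)\overline{(T^\circ-1)}]=(\omega-1)\E T-\E[T\zeta]+R/4$.
Gaussian moment calculations give
\[
\E[T^\circ\zeta]=-\tfrac12\E[\varphi\zeta_2]=-\frac S4,\qquad
\E|T^\circ-1|^2=\frac R2+\frac S4+\frac{3R^2}{16}.
\]
Substituting, we find
\[
\omega\,\E|T-1|^2=\frac R2+\frac S4+\frac{R^2}{16}
+O\big(\E|T-T^\circ|^2+\E(1-|T|^2)+\E|\zeta|^2\big).
\]
Divide by $\omega$ and average to obtain
\begin{equation}\label{eq:frob}
\Av\E|T-1|^2=\Av\Big(\frac R2+\frac S4-\frac{R^2}{16}\Big)+O(\eps).
\end{equation}
With $S\le4R/\lambda$ and (\ref{eq:basic}), this proves (\ref{eq:main3}) for
$\wh Z$.

Now let $T$ be the entry of $\wh z\wh z^\H$, so that the left side of
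(\ref{eq:frob}) is $2\E D$. It remains to find $\E\ell^2$. Set
\[
D^\circ=\tfrac12\Av|T^\circ-1|^2
=\frac{\|\theta\|^2}n+\Av(\varphi\varphi')+\tfrac12\Av(\varphi'^2+\varphi^4/4).
\]
We have $|\sqrt D-\sqrt{D^\circ}|^2\le\Av|T-T^\circ|^2$, and
$\E(D^\circ)^3\le C\Av R^3\le C\eps$. By (\ref{eq:approx}), (\ref{eq:third}) and
Cauchy--Schwarz, $\E|D^2-(D^\circ)^2|\le C\eps$. Also, $|\ell^2-D^2|\le\ell^3$.
The three terms of $D^\circ$ have $L^2$ norms at most $C\Av R$,
$C\lambda^{-1/2}\Av R$ and $C\lambda^{-1}\Av R$. The product of the first two is
odd in $\xi$ and has mean zero. Since $(\Av R)^2/\lambda\le C\eps$,
\[
\E\ell^2=\frac{\E\|\theta\|^4}{n^2}+O(\eps)
=\frac{(\Tr K)^2+2\Tr K^2}{4n^2}+O(\eps).
\]
Finally, $K\one=0$ gives
\[
\Av S=\frac{2w}n\sum_eK[e]\|Kb_e\|^2,\qquad
\Av R^2=\frac2n\sum_jK_{jj}^2+\frac{2(\Tr K)^2+4\Tr K^2}{n^2}.
\]
Insert these into $\E\ell=\E D+\E\ell^2/4$. The terms with $(\Tr K)^2$ and
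$\Tr K^2$ cancel, leaving (\ref{eq:main2}). The bound
$\Psi(K)\le(1+2/\lambda)\Tr K/(2n)$ gives the rest of (\ref{eq:main3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
We have $\E\|\theta'\|^2\le\Tr K/\lambda$, and ${\rm Var}\|\theta\|\le1/\lambda$ by
the Gaussian Poincar\'e inequality. So the set of noise vectors for which
\[
\Xi\le Cn\lambda\eps,\qquad\|\theta'\|^2\le Cn\rho/\lambda,\qquad
\|\theta\|\le\sqrt{\Tr K/2}+C/\sqrt\lambda
\]
has probability at least $1/2$. By Gaussian isoperimetry, with probability at
least $1-\exp(-t)$ this set contains a point $W^0$ with $\|W-W^0\|^2\le2t$. Build
$x$ from $W^0$. By (\ref{eq:edge}), changing the noise from $W^0$ to $W$ changes
$F(Z)-F(xx^\H)$ by at most $2\sqrt{2t\ip L{Z^x}}$. Lemma~\ref{lem:key}, applied at
$W^0$, shows that every maximizer at $W$ satisfies
\[
c\ip{L+\lambda\Pi}{\wh Z^x}\le Cn\lambda\eps+2\sqrt{2t\ip L{\wh Z^x}} .
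\]
Thus $D(\wh Z,x)\le C(\eps+t/(n\lambda))$. In addition,
\[
\sqrt{\ell(x,\one)}\le\frac{\|\theta\|+\|\theta'\|}{\sqrt n}
\le\sqrt{\frac\rho2}+C\sqrt{\frac\rho\lambda+\frac1{n\lambda}} .
\]
Lemma~\ref{lem:loss} and the triangle inequality finish the proof.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:er} and Theorem \ref{thm:er}}

Write $d=np$ and $n'=|\mathcal C|$. Let $d_j$ be the degree of $j$, and let
$\partial S$ be the set of edges leaving $S$. Constants may depend on $d_\infty$.
Bounding expansion by counting connected sets is familiar from work on the mixing
time of the giant component \cite{fr,bkw}.

\begin{proof}[Proof of Lemma \ref{lem:er}]
Call a vertex set $S$ \emph{bad} if it induces a connected subgraph,
$|S|\le\alpha n$, and $|\partial S|\le\alpha d|S|$. By Cayley's formula and a
Chernoff bound, the expected number of bad sets of size $k$ is at most
\[
\binom nkk^{k-2}p^{k-1}\alpha^{-\alpha dk}\exp(-(1-\alpha)^2dk)
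\le\frac n{dk^2}\exp\Big(k\Big[1+\log d-d\Big((1-\alpha)^2-\alpha\log\frac1\alpha\Big)\Big]\Big).
\]
Since $\limsup(1+\log d)/d<1$, we can fix $\alpha>0$ so that this is at most
$nk^{-2}\exp(-cdk)$. Let $\mathcal B_m$ be the union of the bad sets of size
greater than $m/d$. Then $\E|\mathcal B_m|\le Cn\exp(-cm)$.

Let $\mathcal A_n$ be the event that $n'\ge cn$ and that $|\partial S|\ge cdn$ for
all $S\subset\mathcal C$ with $\alpha n<|S|\le n'/2$. We claim
$\mathbb P(\mathcal A_n)\to1$ for small $c$. If $d_\infty=\infty$, this follows
from a Chernoff bound and a union bound over the $2^n$ sets. If
$d_\infty<\infty$, we use the stability of the giant component
\cite[Theorem 3.9]{bjr}; see also \cite{lm}. It says that for each $\alpha>0$
there is $\delta>0$ such that, with probability tending to one, deleting any set
of at most $\delta n$ edges leaves a component of size at least $n'-\alpha n/2$.
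Deleting $\partial S$ leaves no such component, because the components other than
$\mathcal C$ have size $o_{\mathbb P}(n)$. So $|\partial S|>\delta n$.

On $\mathcal A_n$, every $S\subset\mathcal C$ with $|S|\le n'/2$ satisfies
\begin{equation}\label{eq:iso}
|S\setminus\mathcal B_m|\le\frac{Cm}d|\partial S| .
\end{equation}
Indeed, both sides are additive over the connected components of $S$, so let $S$
be connected. If $S$ is not bad, then $|\partial S|\ge cd|S|$. If $|S|\le m/d$,
use $|\partial S|\ge1$. In the remaining case $S\subset\mathcal B_m$.

Let $f\in\R^{\mathcal C}$ have median zero. Integrating (\ref{eq:iso}) over the
level sets of $f_+^2$ and $f_-^2$ gives
\[
\sum_{j\notin\mathcal B_m}f_j^2\le\frac{Cm}d\sum_e|f_j-f_k|(|f_j|+|f_k|)
\le\frac{Cm^3}\Lambda f^\T Lf+\sum_j\frac{d_j}{2md}f_j^2 .
\]
After rearranging,
\begin{equation}\label{eq:wp}
\|f\|^2\le\frac{C_1m^3}\Lambda f^\T Lf+\sum_j\nu_jf_j^2,\qquad
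\nu_j=2\,\mathbb I\{j\in\mathcal B_m\}+\Big(\frac{d_j}{md}-1\Big)_+ .
\end{equation}
For $m\ge4$, $\E(d_j/(md)-1)_+\le\E\exp(d_j-md)\le\exp(-m/2)$. Hence
$\E\sum_{j=1}^n\nu_j\le Cn\exp(-cm)$.

Now fix the graph, and let $X$ be feasible in (\ref{eq:beta}). Replacing $X$ by
its real part does not change the objective. Draw $g\sim\mathcal N(0,\re X)$ and
let $f=g-{\rm med}(g)\one$. Since ${\rm med}(g)^2\le2\|g\|^2/n'$, we have
$\E_gf_j^2\le6$. Also, $g^\T\Pi g\le\|f\|^2$. Averaging (\ref{eq:wp}) over $g$
gives $\beta(\Lambda/(C_1m^3))\le6\sum_j\nu_j/n'$ on $\mathcal A_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:er}]
By passing to subsequences, assume $d\to d_\infty\in(1,\infty]$. In
Lemma~\ref{lem:er}, take $m=(3/c)\log\Lambda$ and $\lambda=\Lambda/(C_1m^3)$. Then
$\lambda\to\infty$ and $\beta(\lambda)=O_{\mathbb P}(\Lambda^{-3})$. With
probability tending to one, $\Tr L\le2n\Lambda$, and then $\rho\ge c/\Lambda$ by
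Jensen's inequality. Hence $\eps/\rho=O_{\mathbb P}(\Lambda^{-2}\log^6\Lambda)$.
Theorems~\ref{thm:lower} and~\ref{thm:main} now give both risk ratios, as well as
$\M=(1+o_{\mathbb P}(1))\rho/2$.

By (\ref{eq:count}) and Lemma~\ref{lem:er}, on $\mathcal A_n$ the expected
fraction of indices $l\ge2$ with $\Lambda/\lambda_l>2C_1m^3$ is at most
$C\exp(-cm)$, for all $m\ge4$. Integrating this tail bound gives
\begin{equation}\label{eq:ui}
\frac1{n'}\sum_{l\ge2}(\Lambda/\lambda_l)^2=O_{\mathbb P}(1).
\end{equation}
Therefore $0\le\Tr L^+/n'-\rho\le\sum_{l\ge2}\lambda_l^{-2}/n'=o_{\mathbb P}(\rho)$.
Finally, if $d\to\infty$, then
\[
\sum_l(\lambda_l/\Lambda-1)^2=d^{-2}\sum_{j\in\mathcal C}\big((d_j-d)^2+d_j\big)
=O_{\mathbb P}(n/d).
\]
With (\ref{eq:ui}) and Cauchy--Schwarz, this gives
$\sum_{l\ge2}|\Lambda/\lambda_l-1|/n'=O_{\mathbb P}(d^{-1/2})$. So
$\Tr L^+/n'=(1+o_{\mathbb P}(1))/\Lambda$.
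\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}

The product of the observations along a path from $j$ to $k$ is unbiased for
$z_j\bar z_k$. Average these products over the $N-2$ two-step paths between two
vertices of a clique, and over the $\lfloor\sqrt N\rfloor$ paths between $1$ and
$2$. The paths in each average are edge-disjoint, so the mean squared errors tend
to zero. Projecting onto the unit disc and multiplying gives uniformly consistent
estimates of all but $o(n^2)$ entries of $zz^\H$. Hence $\M_{\rm F}\to0$.

View $\wh Z$ as the Gram matrix of unit row vectors $V_j$. Given $V_1$ and $V_2$,
each clique and each path can be optimized separately, and the optimal value of a
clique does not depend on $V_1,V_2$. So $\wh Z_{12}$ maximizes, over the disc
$|t|\le1$, a sum of $\lfloor\sqrt N\rfloor$ independent copies of a random
function $q(t)$. Here $q(t)$ is the largest value of $\sum\re(\bar Y_{jk}Z_{jk})$
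over the edges of one path, subject to $Z_{12}=t$. It is concave, being a partial
maximum of a linear function over a convex set.

Let $r_1,r_2,r_3$ be the moduli of the observations along the path from $1$ to
$2$, and let $\Phi\in(-\pi,\pi]$ be the argument of their product. Absorb their
phases into the vectors. The triangle inequality on the sphere, with equality
along a geodesic, gives
\[
q(t)=\max\Big\{\sum_{s=1}^3r_s\cos\alpha_s:\ \alpha_s\ge0,\
\alpha_1+\alpha_2+\alpha_3=\arccos\re(t\exp(-i\Phi))\Big\}.
\]
In particular, $q$ is continuous and $|q|\le r_1+r_2+r_3$.

For $t=1$ and $(r_1,r_2,r_3,\Phi)=(1,1,1,\pi)$, the unique maximizer is
$\alpha_s=\pi/3$. By compactness, if $(r,\Phi)$ is near this point and
$\Phi<\pi$, then every maximizer for $t=1$ has $r_1\sin\alpha_1\ge1/2$. For real
$t\uparrow1$, the total angle is $\Phi-(1-t)(|\cot\Phi|+o(1))$. Subtracting the
decrease from $\alpha_1$ gives
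\[
\liminf_{t\uparrow1}\frac{q(t)-q(1)}{1-t}\ge\frac{|\cot\Phi|}2 .
\]
The density of $(r,\Phi)$ is bounded below near $(1,1,1,\pi)$, so the right side
has infinite integral there. By concavity, the difference quotient is always at
least $q(0)-q(1)$, which is integrable. Fatou's lemma shows that $\E q(t)>\E q(1)$
for some $t<1$. By continuity of $\E q$ and the uniform law of large numbers,
there is $c_\sigma'>0$ such that, with probability tending to one, every
maximizer has $|\wh Z_{12}-1|\ge c_\sigma'$.

Let $D=D(\wh Z,\one)$. As in (\ref{eq:U}), there is a unit row vector $a$ with
$\sum_j\|V_j-a\|^2\le2nD$. For $j\in\{1,2\}$, optimality makes $V_j$ a unit vector
nearest to $N^{-1}\sum_{k\sim j}Y_{jk}V_k$. By the law of large numbers and
Cauchy--Schwarz, this average is within $C_\sigma\sqrt D+o_{\mathbb P}(1)$ of $a$.
Therefore
\[
c_\sigma'\le|\wh Z_{12}-1|\le\|V_1-V_2\|\le4C_\sigma\sqrt D+o_{\mathbb P}(1).
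\]
Since $D\le\fnorm{\wh Z-\one\one^\T}/n$, the theorem follows. \qed

\end{document}
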